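# Multiplier Overshoot and the Crawling Phenomenon in Successive Convexification with Augmented Lagrangian

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines what the inequality multipliers of the `SCvx*` algorithm converge to, and how their limit controls its speed. The algorithm penalizes inequalities by a function with a kink, but updates their multipliers by the rule for a smooth augmented Lagrangian. We show that, at a regular solution, these multipliers converge to exact penalty weights. The limits may exceed the Lagrange multipliers, even when every penalty problem is minimized exactly. If $M$ is one plus the excess weighted by the positive curvature of the constraints, the algorithm asymptotically needs $O(M)$ linearizations per digit, uniformly over all sufficiently large quadratic weights. This bound is attained. Hence `SCvx*` is asymptotically free of crawling for equality constraints, while a single inequality can make the cost per digit grow linearly with the initial weight. The classical smooth penalty removes both the excess and this slowdown.

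## I. Introduction

This paper studies the inequality multipliers of `SCvx*`, the sequential convex programming (SCP) algorithm of Oguri [1] for non-convex optimal control. Its predecessor `SCvx` [2] uses a fixed $\ell_1$ penalty. A small weight leaves constraints violated, and a large one causes *crawling* [3], in which accepted steps are tiny compared with the distance to the solution. `SCvx*` uses an augmented Lagrangian (AL) instead. In [1], its multipliers are stated to converge to the Lagrange multipliers, and an equality-constrained experiment indicates that it overcomes crawling.

Inequalities, however, enter `SCvx*` through the term $\mu[h]_++\frac w2[h]_+^2$. This differs from the smooth AL term [4], [5] by a kink at $h=0$. An oversized multiplier holds the iterate on the kink, where the update $\mu\leftarrow[\mu+wh]_+$ cannot reduce it. Classical AL theory therefore does not describe the limit.

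Several ingredients of the answer are known. Weights above the multipliers make an $\ell_1$ penalty exact [6], and sharp Lagrangian methods search for such weights [7]. A kink along a curved constraint causes the Maratos effect [8] and can limit trust region methods to linear convergence [9]. Crawling is described in [3] and attributed to large weights in [10, Remark 25].

As for rates, the corrected analysis of `SCvx` [11] requires a sharp minimum, and full-step SCP is treated in [12]. Error bounds give linear convergence of the prox-linear method for a fixed merit function [13], and our upper bound follows that pattern. Linearized AL methods with a fixed smooth penalty are analyzed in [14]. To our knowledge, earlier work neither identifies the multiplier limit of `SCvx*` nor gives matching bounds for its crawling. The rates in [1] count multiplier updates only.

The paper makes three contributions:

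1. It identifies the multiplier limits, and computes their leading error under exact minimization (Theorems 1 and 2).
2. It proves a linear rate in the number of linearizations, uniform in the quadratic weight, and shows that its dependence on the excess is sharp (Theorems 3 and 4).
3. It shows that the standard zero initialization can produce an excess proportional to the initial weight (Theorem 5), and gives a remedy (Corollary 1).

## II. Preliminary

### A. Problem Statement

After time discretization and elimination of affine equalities, the problems of [1] take the following form.

**Problem 1 (Non-convex Problem).**
$$\min_z f(z)\quad\text{s.t.}\quad g(z)=0,\quad h(z)\le0,\quad h_{\rm cvx}(z)\le0 .$$

All functions are $C^2$, and $f,h_{\rm cvx}$ are convex. The constraints $g,h$ are penalized, while $h_{\rm cvx}$ is imposed at every iterate.

**Assumption 1.** The point $z_*$ is a KKT point with multipliers $y_*=(\lambda_*,\mu_*,\omega_*)$. It satisfies linear independence of the active gradients (LICQ), strict complementarity, and the second-order sufficient condition.

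**Assumption 2.** $\nabla^2f(z_*)$ is positive definite on $\ker\nabla g(z_*)$.

Inactive inequalities do not affect the penalty near $z_*$, and their multipliers vanish after finitely many updates there. We omit them and write
$$G=(g,h,h_{\rm cvx}),\quad T=\ker\nabla G(z_*),\quad x=z-z_*,\quad \ell(z)=f(z)-f(z_*)+y_*\cdot G(z).$$
The Euclidean norm is $|\cdot|$. The trust region uses any norm $\|\cdot\|$, with dual norm $\|\cdot\|_*$.

We use the Finsler–Debreu lemma [4]: if a symmetric matrix $H$ is positive definite on $\ker A$, then $H+CA^\top A\succ0$ for large $C$.

### B. `SCvx*` Algorithm

For $t=(t_g,t_h,t_{\rm cvx})$, define
$$P(t)=\lambda\cdot t_g+\tfrac w2|t_g|^2+\mu\cdot[t_h]_++\tfrac w2|[t_h]_+|^2 \tag{1}$$
if $t_{\rm cvx}\le0$, and $P(t)=\infty$ otherwise. Let $J=f+P\circ G$. At a reference point $z$, put
$$\widetilde G(d)=\big(g(z)+\nabla g(z)d,\ h(z)+\nabla h(z)d,\ h_{\rm cvx}(z+d)\big),$$
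and call its first two blocks $\tilde g,\tilde h$. Eliminating the slack variables of [1] gives the subproblem.

**Problem 2 (Convex Subproblem).**
$$\min_{\|d\|\le r}\ L(d)=f(z+d)+P(\widetilde G(d)).$$

For its solution $d$, let $\Delta L=L(0)-L(d)$ and $\Delta J=J(z)-J(z+d)$. We take $d=0$ if $\Delta L=0$. Fix $\rho_0,\gamma\in(0,1)$ and $\alpha_1,\beta>1$. Starting from $\lambda=\mu=0$, $w=w_0$, $\delta=\infty$ and $r\in[r_{\min},r_{\max}]$, the algorithm repeats three steps.

1. Solve Problem 2. While $\Delta J<\rho_0\Delta L$, divide $r$ by $\alpha_1$ and solve again.
2. Accept $z^+=z+d$, and select the next radius in $[r_{\min},r_{\max}]$.
3. If $\Delta J<\delta$, update
$$\lambda^+=\lambda+wg(z^+),\quad \mu^+=[\mu+wh(z^+)]_+,\quad w^+=\min\{\beta w,w_{\max}\}. \tag{2}$$
The first update sets $\delta=\Delta J$, which we assume is positive. Later updates multiply $\delta$ by $\gamma$.

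We apply the floor $r_{\min}>0$ only after accepted steps. Applying it after rejections as well, as written in [1], can repeat one rejected subproblem forever. With our convention Step 1 terminates, because $\Delta L-\Delta J=O(r^2)$, while $\Delta L$ is zero or at least proportional to $r$. Every accepted step satisfies
$$r\ge r_{\min},\quad\text{or the trial with radius }\alpha_1r\text{ was rejected.} \tag{3}$$

The cap $w_{\max}$ is finite, as in the experiments of [1]. Theorems 2 and 5 need neither the cap nor (3).

Let $z^{(n)}$ be the point after $n$ accepted steps, that is, after $n$ linearizations. The convergence factor is
$$R=\limsup_{n\to\infty}|z^{(n)}-z_*|^{1/n}.$$
A factor $R=1-1/m$ corresponds to order $m$ linearizations per digit. Unless stated otherwise, positive constants $c,C,\bar w$ depend only on the problem and on $\rho_0,\alpha_1,\gamma$.

## III. The Penalty Problems near a Solution

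### A. Non-convex Penalty Problem

Split the multiplier error into a *deficit* and an *excess*:
$$e=(\lambda_*-\lambda,\ [\mu_*-\mu]_+,\ 0),\qquad \sigma=[\mu-\mu_*]_+ .$$
The convex function $Q(t)=P(t)-y_*\cdot t+|e|^2/(2w)$ is a sum of terms
$$\frac{(wt_i-e_i)^2}{2w},\qquad \frac{(w[t_i]_+-e_i)^2}{2w}+\sigma_i[t_i]_++\mu_{*i}[-t_i]_+,\qquad \omega_{*i}|t_i| \tag{4}$$
for the three kinds of constraints, respectively. Hence $Q\ge0$ and $Q(e/w)=0$. Write $q=Q(G(z))$.

Assumption 1 and the Finsler–Debreu lemma give $\ell\ge c|x|^2-C|G|^2$ near $z_*$. By (4), for $w\ge\bar w$,
$$\ell+\tfrac14q\ge c|x|^2-C|e|^2/w^2 \tag{5}$$
on a neighborhood independent of $w,\lambda,\mu$. Our Lyapunov function is
$$V=J(z)-f(z_*)+\frac{3|e|^2}{w}=\ell+K,\qquad K=q+\frac{5|e|^2}{2w}.$$
It satisfies
$$c(|x|^2+K)\le V\le C(|x|^2+K). \tag{6}$$

**Lemma 1 (Multiplier Update).** Let $s=|wG(z^+)-e|$. The update (2) gives $|e^+|\le s$. At constant $w$, it changes $V$ and $K$ by at most the signed amount $(5s^2-|e|^2)/w$.

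*Proof.* Equalities have $e_i^+=e_i-wg_i(z^+)$, and inequalities have $e_i^+\le[e_i-wh_i(z^+)]_+$. The update raises $J(z^+)$ by at most $w|G(z^+)|^2\le2(s^2+|e|^2)/w$. Add $3(|e^+|^2-|e|^2)/w$, and note that $\ell$ is unchanged. ∎

### B. Convex Subproblem

LICQ provides a Slater point for Problem 2. Its solution therefore has dual variables $y\in\partial P(\widetilde G)$ and $\nu$ with
$$\nabla f(z+d)+\nabla\widetilde G(d)^\top y+\nu=0,\qquad \nu\cdot d=r\|\nu\|_* . \tag{7}$$
For equalities, $y_i=\lambda_i+w\tilde g_i$. For penalized inequalities,
$$y_i=0\ \text{ if }\tilde h_i<0,\qquad y_i\in[0,\mu_i]\ \text{ if }\tilde h_i=0,\qquad y_i=\mu_i+w\tilde h_i\ \text{ if }\tilde h_i>0. \tag{8}$$

**Lemma 2 (Subproblem Estimates).** Let Assumption 1 hold, and let $x,d$ be small. Then
$$|y-y_*|\le C(|x|+|d|+|\nu|),\qquad |\nu|\le C\Delta L/r. \tag{9}$$
Under Assumption 2,
$$\min\{w,1\}\,|d|^2\le C\Delta L. \tag{10}$$
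If all inequality components of $y$ are positive, then $\tilde h\ge0$ and
$$|w\widetilde G-e|\le|y-y_*|,\qquad Q(\widetilde G)\le|y-y_*|^2/(2w). \tag{11}$$
If these components also satisfy $y_i\ge w|G_i(z)|$, then
$$w|G(z)-\widetilde G|^2\le4\Delta L. \tag{12}$$

*Proof.* Subtracting the KKT equation at $z_*$ from (7) and using LICQ gives the first bound in (9). By (7) and convexity of $h_{\rm cvx}$,
$$\Delta L\ge B_f+B_P+r\|\nu\|_*,$$
where
$$B_f=f(z)-f(z+d)+\nabla f(z+d)\cdot d,\qquad B_P=P(G)-P(\widetilde G)-y\cdot(G-\widetilde G).$$
Both are nonnegative, which gives the second bound. Also
$$B_f=\tfrac12d^\top\nabla^2f(z_*)d+o(|d|^2),\qquad B_P\ge\tfrac w2|\nabla g(z)d|^2,$$
which gives (10).

Positivity of $y$ forces $h_{\rm cvx}(z+d)=0$ and $w\tilde h_i=[y_i-\mu_i]_+$. Since $[\cdot]_+$ is 1-Lipschitz, the first bound in (11) holds componentwise. The second follows from (4). In the case $\sigma_i,\tilde h_i>0$, use $y_i-\mu_{*i}=\sigma_i+w\tilde h_i$.

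An equality, or an inequality with $G_i\ge0$, contributes at least $\frac w2(G_i-\widetilde G_i)^2$ to $B_P$. An inequality with $G_i<0$ contributes at least
$$\tfrac w2\widetilde G_i^2+y_i|G_i|\ge\tfrac w4(G_i-\widetilde G_i)^2 .$$
This proves (12). ∎

### C. Accepted Steps

For $\bar\mu\ge\mu_*$, call $(z_*,\lambda_*,\bar\mu)$ an *equilibrium*, and define
$$\Omega(v)=\sum_i(\bar\mu_i-\mu_{*i})\,[v^\top\nabla^2h_i(z_*)v]_+,\qquad M=M(\bar\mu)=1+\max_{|v|=1}\Omega(v).$$
Below, neighborhoods of an equilibrium may depend on $w$, $\bar\mu$ and $r_{\min}$. The constants do not.

**Lemma 3 (Error Bound).** Let Assumptions 1 and 2 hold, and let $w\ge\bar w$. Near an equilibrium, every accepted step satisfies (11), (12) and
$$|y-y_*|^2+s^2\le C(|x|^2+M\Delta L), \tag{13}$$
$$|x|^2+q\le CM\Delta L+C|e|^2/w^2. \tag{14}$$

*Proof.* Write
$$L(d)=\ell_z(d)+Q(\widetilde G(d))+\text{const},\qquad \ell_z(d)=f(z+d)+y_*\cdot\widetilde G(d).$$
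The function $\ell_z$ is convex, and $\nabla\ell_z(0)=\nabla\ell(z)=O(|x|)$.

*Trial steps are small.* At the equilibrium, Assumption 2 makes $d=0$ a strict minimizer of $L$. Fix a small sphere about $z_*$. For nearby states, $L(d)>L(0)$ whenever $z+d$ is on this sphere. By convexity, every trial point lies inside it. Thus $d$ and $\Delta L$ tend to zero with the neighborhood, uniformly in $r$.

*Proof of (13).* Let $b=G(z+d)-\widetilde G(d)$. Its $h_{\rm cvx}$ block is zero. Its other entries are $\frac12d^\top\nabla^2G_i(z_*)d+o(|d|^2)$. Apart from the terms $\sigma_i[t_i]_+$, the expression (1) is $C$-Lipschitz for $|t|\le1/w$. Every trial therefore has
$$\Delta L-\Delta J=P(\widetilde G+b)-P(\widetilde G)\le\tfrac12\Omega(d)+C|d|^2\le CM|d|^2 .$$
A rejected trial has $(1-\rho_0)\Delta L<\Delta L-\Delta J$. Since $\Delta L$ is small and nondecreasing in $r$, both alternatives in (3) give
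$$\Delta L\le CMr^2. \tag{15}$$
Now (9) and (10) give the bound on $y-y_*$. In particular, $y$ is close to $y_*$, so (11) and (12) apply. Finally,
$$s\le|y-y_*|+w|b|\le|y-y_*|+|d|.$$

*Proof of (14).* Put $D=|x|^2+q$. We may assume $D>C'|e|^2/w^2$ for a large constant $C'$. For $0\le t\le1$,
$$\widetilde G(-tx)=(1-t)G(z)+O(t|x|^2).$$
By LICQ and the inverse function theorem, there is $d_t$ with
$$\widetilde G(d_t)=(1-t)G(z)+te/w,\qquad |d_t+tx|\le Ct(|x|^2+|e|/w).$$
It satisfies the convex constraints, and $\|d_t\|\le Ct\sqrt D$. We use convexity of $Q$, the identity $\nabla\ell\cdot x=2\ell+o(|x|^2)$, and (5):
$$\begin{aligned}L(0)-L(d_t)&\ge t\big(2\ell+q-o(|x|^2)-C|x||e|/w\big)-Ct^2D\\&\ge ctD-Ct^2D.\end{aligned}$$
Taking $t$ to be a small multiple of $\min\{1,r/\sqrt D\}$ gives $\Delta L\ge c\min\{D,r\sqrt D\}$. With (15), this yields $D\le CM\Delta L$. ∎

## IV. Convergence Analysis

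### A. Convergence

**Theorem 1 (Multiplier Limit).** Let Assumptions 1 and 2 hold, and suppose $z^{(n)}\to z_*$. Then
$$\lambda^{(n)}\to\lambda_*,\qquad \mu^{(n)}\to\mu_\infty\ge\mu_* .$$
The dual variables $y$ of the accepted subproblems converge to $y_*$.

*Proof.* Constants in this proof may depend on the run. There are infinitely many updates, since otherwise $J$ and $\delta$ would be fixed while $\Delta J\to0$. Hence $w=w_{\max}$ eventually.

Put $\pi=(\lambda,\mu)$. Along accepted steps, $x,d\to0$. If $\nu\ne0$, then $r=\|d\|$ is eventually below $r_{\min}$. The rejected trial in (3) then gives $\Delta L\le C(1+|\pi|)r^2$, because (1) is $C(1+|\pi|)$-Lipschitz near zero. By (9),
$$y-y_*=o(1+|\pi|). \tag{16}$$
The equality block of $y$ is $\lambda+o(1)$. Therefore $y-y_*=o(1+m)$, where $m=\max_i\mu_i$. For some constant $m_0$, all entries of $y$ are eventually at most $\max\{m,m_0\}$.

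At an update, (10) gives $|h(z^+)-\tilde h|\le C|d|^2\le C\delta$. By (8),
$$\mu_i^+\le\max\{\mu_i,y_i\}+C\delta .$$
So $\max\{m,m_0\}$ increases by at most $C\delta$. The tolerances are summable over updates, so $\mu$ is bounded. It follows that $y\to y_*$ and $\lambda\to\lambda_*$.

Strict complementarity and (8) now give $\tilde h\ge0$ and $y_i\le\mu_i+w\tilde h_i$. The first inequality implies $\mu_i^+\ge\mu_i-C\delta$, so the bounded sequence $\mu_i$ converges. The second shows that its limit is at least $\mu_{*i}$. ∎

The excess is not merely an effect of inexact minimization. Under Assumption 1, the map $(z,y)\mapsto(\nabla f+\nabla G^\top y,\,G)$ is locally invertible. Nearby solutions of $\nabla f+\nabla G^\top y=0$ thus satisfy
$$y=y_*-WG(z)+o(|G(z)|), \tag{17}$$
where $W$ is the usual multiplier sensitivity matrix.

**Theorem 2 (Excess under Exact Minimization).** Let Assumption 1 hold. Start from zero multipliers, and perform each update at a minimizer of $J$ over a fixed small ball about $z_*$. Use any nondecreasing weights beginning with $w_0$. For large $w_0$, the iterates converge to $(z_*,\lambda_*,\mu_\infty)$, and
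$$\mu_\infty=\mu_*+\frac1{w_0}\big[-(We_0)_h\big]_++o(1/w_0),\qquad e_0=(\lambda_*,\mu_*,0).$$

*Proof.* Comparison with $z_*$ and (5) give $|x|^2\le C|e|^2/w$ at each minimizer. As long as $|e|\le|e_0|$, the minimizer is therefore interior and close to $z_*$. Lemma 2 applies there with $d=\nu=0$. It gives $h\ge0$, and with (17),
$$s=|wG-e|\le C|G|,\qquad\text{so}\qquad s\le C|e|/w.$$
By Lemma 1, $|e^+|\le C|e|/w\le|e|/2$. Also $\sigma^+=[\sigma+wh-e_h]_+$, so $|\sigma^+-\sigma|\le s$. Hence the iterates converge.

The first minimizer has $G=e_0/w_0+O(w_0^{-2})$. The first update sets $(\lambda,\mu)$ equal to the corresponding blocks of $y$. By (17), the excess is then $[-(We_0)_h]_+/w_0+o(1/w_0)$, and the deficit is $O(1/w_0)$. All later changes in the excess sum to $O(w_0^{-2})$. ∎

**Remark 1 (Interpretation).** By (5), any $\mu_\infty\ge\mu_*$ makes $z_*$ a strict local minimizer of $J$ when $\lambda=\lambda_*$ and $w\ge\bar w$. The algorithm thus returns exact penalty weights. Sensitivities should be read from the dual variables of the convex solver, which have the correct limit.

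### B. Convergence Rate

**Theorem 3 (Stability and Rate).** Let Assumptions 1 and 2 hold. Fix $\bar\mu\ge\mu_*$ and $\varepsilon>0$, and let $w=w_{\max}\ge\bar wM(\bar\mu)$. Every run that enters a sufficiently small neighborhood of $(z_*,\lambda_*,\bar\mu)$ at this weight converges to an equilibrium with $|\mu_\infty-\bar\mu|\le\varepsilon$. It satisfies
$$R\le1-\frac c{M(\bar\mu)}.$$
In particular, this applies to every run in Theorem 1 with $w_{\max}\ge\bar wM(\mu_\infty)$.

*Proof.* In the neighborhood of Lemma 3, the bounds (6), (13) and (14) give
$$s^2\le CM\Delta J+C|e|^2/w^2,\qquad V\le C(M\Delta J+|e|^2/w). \tag{18}$$
A step without an update decreases $V$ by $\Delta J\ge\delta$. Since $V\ge0$, only finitely many such steps occur in a row. For large $\bar w$, Lemma 1 shows that a step with an update satisfies
$$V-V^+\ge\tfrac12(\Delta J+|e|^2/w)\ge cV/M. \tag{19}$$

Each update moves the multipliers by at most $w|G(z^+)|\le Cw\sqrt V$. By (19), their total movement is at most $CwM\sqrt{V_{\rm in}}$, where $V_{\rm in}$ is the value on entry. Also $|x|^2\le CV_{\rm in}$. Since $V$ is continuous and vanishes at the equilibrium, a run entering close enough never leaves the neighborhood. It converges as claimed.

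It remains to obtain contraction between updates. Put $a=|e|^2/(M\delta)$. At an update, $\Delta J<\delta$, so Lemma 1 and (18) give $a^+\le C+a/2$. Hence, for a constant $C_1$, the inequality
$$|e|^2\le C_1M\delta \tag{20}$$
eventually holds, and it persists once it holds. Steps without an update then have $|e|^2\le C_1M\Delta J$. By (18), they too satisfy $V^+\le(1-c/M)V$. The rate follows from (6). ∎

If no penalized inequality is active, then $M=1$ and the rate bound is independent of all weights. This proves an asymptotic form of the observation in [1] about crawling. We also have $M=1$ when the active $h_i$ are concave, as for spherical obstacles. In the remaining cases, the penalty can be changed.

**Corollary 1 (Smooth Penalty).** Let Assumptions 1 and 2 hold. Replace the inequality terms of (1) by Rockafellar's term [5],
$$\big(|[\mu+wt_h]_+|^2-|\mu|^2\big)/(2w).$$
Then every run with $z^{(n)}\to z_*$ has $(\lambda^{(n)},\mu^{(n)})\to(\lambda_*,\mu_*)$. If $w_{\max}\ge\bar w$, then $R\le1-c$.

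*Proof.* The proof of (16) is unchanged. Now $y_i=[\mu_i+w\tilde h_i]_+=\mu_i+o(1)$, so (16) gives convergence to the Lagrange multipliers. Trial steps tend to zero as in Lemma 3. Since $\mu_*>0$, the run eventually coincides with `SCvx*` applied with $h=0$ as equality constraints. Apply Theorem 3 with $M=1$. ∎

**Remark 2 (Rejected Trials).** In Theorem 3, each linearization needs only $O(\log 2M)$ distinct convex solves. Let $d_\infty$ be the step without a trust region. All radii above $\|d_\infty\|$ return this same step. For smaller radii, convexity and (10) give $\Delta L\ge cr\|d_\infty\|$. Rejection implies $\Delta L\le CMr^2$, and hence $r\ge c\|d_\infty\|/M$.

### C. Crawling

The next theorem shows that the dependence on the excess cannot be improved. It also shows that, under a curvature condition, there are no intermediate rates.

**Theorem 4 (Sharpness).** Consider the setting of Theorem 3, with a sufficiently small neighborhood.

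(a) Suppose $\nabla^2h_i(z_*)\succeq0$ for some $i$, and its quadratic form is nonzero on $T$. There are states arbitrarily close to the equilibrium from which
$$|x^{(n)}|\ge c|x^{(0)}|>0\qquad\text{for all }n\le c(\bar\mu_i-\mu_{*i}).$$

(b) Suppose $T\ne\{0\}$ and $\Omega(v)\ge\vartheta M|v|^2$ on $T$, where $\vartheta>0$. If $M\ge M_0(\vartheta)$, every run satisfies either
$$R\le1-\frac{\rho_0}{16}\qquad\text{or}\qquad 1-\frac{C_\vartheta}M\le R\le1-\frac cM .$$
For each $\delta>0$, the second case occurs on a relatively open set of states accumulating at the equilibrium.

*Proof.* If $\bar\mu_i>\mu_{*i}$, then $0<y_i<\mu_i$ near the equilibrium, so $\tilde h_i=0$. This constraint contributes at least $\mu_i[b_i]_+$ to $\Delta L-\Delta J$. By convexity, every other constraint contributes at least $y_ib_i\ge-C|d|^2$. With (10), accepted steps therefore satisfy
$$\Omega(d)\le C\Delta L,\qquad \Delta J\le C\Delta L. \tag{21}$$

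(a) Write $|v|_H^2=v^\top\nabla^2h_i(z_*)v$. By LICQ, there are points arbitrarily close to $z_*$ with $G=0$ and $|x|_H\ge c|x|>0$. Start at one of them, with multipliers $(\lambda_*,\bar\mu)$. Then $V^{(0)}=\ell\le C|x^{(0)}|_H^2$.

Every step decreases $V$ by at least $\Delta J/2$. By (21),
$$(\bar\mu_i-\mu_{*i})\sum_n|d^{(n)}|_H^2\le C|x^{(0)}|_H^2 .$$
Cauchy–Schwarz gives $|x^{(n)}|_H\ge\frac12|x^{(0)}|_H$ for the stated range of $n$.

(b) Split $d=d_T+d_N$ orthogonally, with $d_T\in T$. We have $|d_N|\le C|G-\widetilde G|+o(|d|)$. Thus (10), (12) and $w\ge M$ give $M|d_N|^2\le C\Delta L$.

Every term of $\Omega$ that is not identically zero has $\bar\mu_i-\mu_{*i}\le CM$. Consequently,
$$\Omega(d)\ge\vartheta M|d_T|^2-CM|d||d_N|.$$
With (21), this yields
$$M|d|^2\le C_\vartheta\Delta L. \tag{22}$$
Convexity of $\ell_z$ gives $\Delta L\le q+C|x||d|$. By (22) and Young's inequality,
$$(1-\rho_0/4)\Delta L\le q+C_\vartheta|x|^2/M. \tag{23}$$

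Since $\Delta L-\Delta J=y_*\cdot b+Q(G(z^+))-Q(\widetilde G)$, acceptance implies
$$Q(G(z^+))\le(1-\rho_0)\Delta L+Q(\widetilde G)+C|d|^2 .$$
Once (20) holds, we also have
$$K^+\le Q(G(z^+))+\frac{3|e|^2}{2w}+\frac Cw\big(|x|^2+M\Delta L\big).$$
At an update, this follows from Lemma 1 and (13). At other steps, it follows from $|e|^2\le C_1M\Delta J$ and (21).

Combine the last two displays with (11), (13) and (22). The total coefficient of $\Delta L$ is at most $1-\rho_0+C/\bar w+C_\vartheta/M$. For large $\bar w$ and $M_0$, this is at most $(1-\rho_0/4)^2$. Then (23) gives
$$K^+\le(1-\rho_0/4)K+C_\vartheta|x|^2/M. \tag{24}$$

For $x\ne0$, put $\tau=K/(M|x|^2)$. By (22) and (23),
$$|d|^2\le C_\vartheta(\tau+M^{-2})|x|^2. \tag{25}$$
Choose $\tau_0$ small and then $M_0$ large. By (24) and (25), $\tau<\tau_0$ implies $x^+\ne0$ and
$$\tau^+\le(1-\rho_0/8)\tau+C_\vartheta M^{-2}<\tau_0 .$$

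If the run enters this region after (20) holds, then $\limsup\tau\le C_\vartheta M^{-2}$. By (25), eventually $|x^+|\ge(1-C_\vartheta/M)|x|$. This is the second case.

Otherwise $\tau_0M|x|^2\le K$ at all later steps. Then (24) gives $K^+\le(1-\rho_0/8)K$, and the first case follows.

Finally, the conditions $|e|^2<C_1M\delta$ and $K<\tau_0M|x|^2$ are open. They hold when $G(z)=0$, $z\ne z_*$ and $(\lambda,\mu)=(\lambda_*,\bar\mu)$. ∎

We now show that a large excess arises from zero initial multipliers. The bound holds from the first step, on a set that does not shrink as the weight grows.

**Theorem 5 (Crawling from the Standard Initialization).** Let Assumption 1 hold, and let the only active constraint be a scalar penalized inequality $h$. Suppose $h$ is convex near $z_*$, with Hessian positive definite on $T\ne\{0\}$. There are a nonempty open set of initial guesses and constants $c,C$ such that, for $r_{\max}\le c$ and all sufficiently large $w_0$,
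$$\mu^{(n)}\ge cw_0,\qquad |z^{(n)}-z_*|\ge c\,(1-C/w_0)^n\qquad\text{for all }n\ge1.$$
This holds for any radii in $(0,r_{\max}]$, any later weights, and any timing of the updates after the first.

*Proof.* Let $a=\|\nabla h(z_*)\|_*$. Choose a small ball $B$ about $z_*$ with three properties:

- $h$ is convex on $B$.
- Both $\nabla h$ and $-\nabla f/\mu_*$ are within $a/8$ of $\nabla h(z_*)$ in the dual norm.
- $\ell+h\ge c|x|^2$ on $B\cap\{h\ge0\}$.

Consider an accepted step whose trust region lies in $B$, with $h=h(z)\ge0$ and $\mu$ large. Put $h^+=h(z^+)$ and $\Delta f=f(z)-f(z^+)$.

*The multiplier cannot decrease.* Suppose $\tilde h<0$. Then $d$ minimizes $f(z+d)$ locally on the trust region, and hence globally on it. Compare with the step maximizing $\nabla h(z_*)\cdot d$. This gives $\nabla h(z_*)\cdot d\ge3ar/4$, so $\tilde h\ge h+5ar/8>0$, a contradiction. Thus $h^+\ge\tilde h\ge0$, and $\mu^+\ge\mu$.

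*Case A: $\tilde h=0$.* Let $\theta=\sqrt{1-\rho_0}$. Acceptance gives
$$P(h^+)\le(1-\rho_0)\big(P(h)+\Delta f\big)\le P(\theta h)+[\Delta f]_+ .$$
The trust region contains the shortest step with $\tilde h=0$, which has length $O(h)$. Since $P$ has slope at least $\mu$ on $[0,\infty)$, we obtain
$$h^+\le\theta h+[\Delta f]_+/\mu,\qquad \Delta f\ge-Ch. \tag{26}$$

*Case B: $\tilde h>0$.* Now $y\ge\mu$. For large $\mu$, the vector $v=\nabla h(z)+\nabla f(z^+)/y$ is within $a/4$ of $\nabla h(z_*)$. By (7), $v\cdot d=-r\|v\|_*\le-3ar/4$. Hence $h^+\le h-3ar/8$, and
$$|d|+|\Delta f|\le C(h-h^+). \tag{27}$$

*The iterates stay near $z_*$.* Fix a large constant $\Gamma\ge\mu_*+1$. If $\mu\ge\Gamma$, then (26) and (27) show that $f+\Gamma h$ does not increase. This function is at least $f(z_*)+c|x|^2$ on $B\cap\{h\ge0\}$. For a start close to $z_*$ and small $r_{\max}$, all trust regions therefore remain in $B$.

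*The distance decreases slowly.* Put $\eta=\sqrt h$. In Case A, $\nabla h(z)\cdot d=-h$. Convexity of $f$ and the Finsler–Debreu lemma give
$$\Delta f\le-\nabla\ell\cdot d-\mu_*h\le C|x||d|,\qquad |d|\le C(\eta^++h).$$
Substitution in (26) yields $\eta^+\le\theta_1\eta+C|x|/\mu$ for large $\mu$, with a constant $\theta_1<1$. Together with (27), this gives constants $\Lambda>0$ and $\theta_2<1$ such that
$$|d|+\Lambda\eta^+\le\begin{cases}\theta_2\Lambda\eta+C|x|/\mu&\text{in Case A},\\ \Lambda\eta&\text{in Case B}.\end{cases}$$
If $2\Lambda\eta\le|x|$ and $\mu$ is large, then $|d|+2\Lambda\eta^+\le|x|$. So the region $2\Lambda\eta\le|x|$ is invariant. There $\Psi=|x|-\Lambda\eta$ lies between $|x|/2$ and $|x|$, and
$$\Psi^+\ge(1-C/\mu)\Psi. \tag{28}$$

*Initialization.* Since $T\ne\{0\}$, the open set $\{h>0,\ 2\Lambda\sqrt h<|x|\}$ has points arbitrarily close to $z_*$. Take initial guesses in a small ball about such a point. For small $r_{\max}$, the point $z^{(1)}$ lies in a fixed compact subset of this set. The first accepted step triggers an update because $\delta=\infty$. Hence $\mu^{(1)}=w_0h(z^{(1)})\ge cw_0$. Monotonicity of $\mu$ and (28) complete the proof. ∎

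## V. Examples

### A. Example 1: Integrator with Two Keep-Out Zones

A scalar integrator starts at $0$, visits $z_1,z_2$, and returns to $0$. We minimize its control energy subject to two keep-out constraints:
$$\min\ \tfrac16\big(z_1^2+(z_2-z_1)^2+z_2^2\big)\quad\text{s.t.}\quad 23-|z_1|\le0,\quad 13-|z_2|\le0 .$$
In the positive quadrant, stationarity reads $z=(2y_1+y_2,\ y_1+2y_2)$. Thus $z_*=(23,13)$ and $\mu_*=(11,1)$, and both assumptions hold.

Run `SCvx*` from this quadrant with $w_0=1$, $\beta=2$ and an inactive trust region. The linearization is exact there, so every update occurs at a minimizer of $J$ over the quadrant. The following values can be checked against (8).

| Update | $w$ | $z$ | $y$ | New $\mu$ |
|---|---|---|---|---|
| 1 | 1 | $(16,11)$ | $(7,2)$ | $(7,2)$ |
| 2 | 2 | $(21.5,13)$ | $(10,1.5)$ | $(10,2)$ |
| Limit | | $(23,13)$ | $(11,1)$ | $(11,2)$ |

To verify the limit, let $\mu=(11-\epsilon,2)$ with $0<\epsilon\le4$ and $w\ge1$. Put $\epsilon^+=\epsilon/(1+3w/2)$. Then $y=(11-\epsilon^+,1+\epsilon^+/2)$ and $h=(3\epsilon^+/2,0)$ satisfy (8), and the next multiplier is $(11-\epsilon^+,2)$.

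The second multiplier stays at twice its true value, with or without a cap on $w$. The stricter update test of [1, Section IV-B] gives the same sequence, since a zero step passes it. This is a counterexample to the multiplier convergence stated there.

### B. Example 2: The Crawling Benchmark as an Inequality

The benchmark of [3], used in [1], minimizes $z_1+z_2$ on the curve $z_2=\phi(z_1)$, where
$$\phi(t)=t^4+2t^3-1.2t^2-2t.$$
It has a local solution with $\phi'(z_1)=-1$ and $0.52<z_1<0.53$, at which its other constraints are inactive.

Write the constraint as the non-convex inequality $\phi(z_1)-z_2\le0$. The same point is a local solution, with $\mu_*=1$ and $\phi''>7$. Theorem 5 therefore applies. For small $r_{\max}$ and an open set of initial guesses, each digit costs at least order $w_0$ linearizations. This conclusion uses $\rho_0>0$, as in the theory of [1]; the experiments there use $\rho_0=0$.

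## VI. Conclusions

The inequality multipliers of `SCvx*` converge to exact penalty weights, which need not be Lagrange multipliers. For a sufficiently large quadratic weight, their curvature-weighted excess bounds the asymptotic number of linearizations per digit, and this bound is attained. Equalities and concave inequalities cause no asymptotic crawling, while one locally convex inequality can make the cost grow linearly with the initial weight. The smooth AL penalty restores the correct multipliers and a rate bound independent of the weights. The analysis is local, and the upper bounds do not estimate the time needed to reach the asymptotic regime, which may depend on the weight.
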